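# Finite-Horizon Optimal Consumption and Investment with Tenure-Dependent Wages and Job-Switching Costs: A Sharp Criterion for Smooth Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an agent with Cobb–Douglas utility who invests in a Black–Scholes market and moves between two jobs until a fixed retirement date. Wages and positive switching costs are arbitrary smooth functions of age and of tenure. Because tenure is reset at every move, the usual reduction to a double obstacle problem is unavailable. We prove a dichotomy. Suppose that the wage net of the growth of the discounted exit cost, and the exit cost evaluated at retirement, are nondecreasing in tenure. Then optimal switching is described by one wealth threshold per job, and each threshold is $C^\infty$ jointly in age and tenure wherever it lies above the borrowing limit. If the condition fails anywhere, then adding suitable functions of age alone to the wages and costs makes a switching set disconnected. If the condition on the net wage fails, that set can have arbitrarily many components.

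## 1. Introduction

The option to change jobs affects how a worker saves and invests. It has been built into Merton's problem both without switching costs [15] and with them [14]. Yang and Jeon [19] added a mandatory retirement date and showed that, for two jobs and constant costs, the worker moves when wealth reaches one of two smooth curves. Ha, Jeon and Ok [8] pointed out that actual costs depend on age, tenure and the state of the economy, and they treated a class of age-dependent costs.

Tenure is a variable of a different kind, because the worker resets it at every move. It governs seniority pay [17], severance and penalties for early departure. We let the wage $\varepsilon_i(s,t)$ in job $i\in\{0,1\}$ and the cost $\phi_i(s,t)>0$ of leaving it be arbitrary smooth functions of the hiring date $s$ and the age $t$. Keeping the market and the preferences of [8], we ask when the description by smooth thresholds survives. With $r$ the interest rate and $T$ the retirement date, the answer is the *seniority condition*

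$$\partial_s\big(\varepsilon_i+r\phi_i-\partial_t\phi_i\big)\le0,\qquad \partial_s\phi_i(s,T)\le 0,\qquad i=0,1. \tag{S}$$

Our main result, Theorem 6.2, has two parts.

- Under (S), the agent moves to the job with more leisure above one wealth level and to the other job below another. Each level is $C^\infty$ in $(s,t)$ wherever it exceeds the borrowing limit.
- If (S) fails, one can add nonnegative smooth functions of age to the data so that the wealth levels at which switching is optimal form a disconnected set. If the first inequality fails, the number of components can be made arbitrarily large.

Adding functions of age does not affect (S). Hence (S) is necessary and sufficient for threshold rules to be optimal *for every age profile*. For one fixed profile we claim only sufficiency. When the data do not depend on $s$, (S) is automatic, and we obtain the smoothness theorem of [8] without its inequalities on the costs and their derivatives.

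The analyses in [8, 19] rest on the fact that the difference of the two dual values solves one double obstacle problem. The same is true of the multi-factor investment problem in [9]. With tenure there is instead one obstacle problem for each job and each hiring date, and the obstacle is the solution for the other job restricted to the diagonal $s=t$. The source term therefore contains a derivative in $s$ of the unknown solution. The equation does not regularize in $s$, and this derivative depends on the whole future of the other free boundary, which escapes to infinity.

We obtain monotonicity of the source term from a lattice inequality for pairs of careers. We then prove smoothness of both boundaries in a single induction. It alternates a local boundary estimate with a global estimate that gains one derivative in $s$. All local constants grow at most exponentially in the spatial variable, so Gaussian tails control the distant parts of the boundaries.

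Perninge [12] proves existence of optimal controls for general switching problems with memory. We know of no earlier result on the shape or smoothness of the switching regions in the tenure-dependent problem. Ha and Jeon [7] study many jobs with constant data and find disconnected contact sets; here two jobs suffice. We use their convexity argument for the second spatial derivative and their route to duality. The lattice method is due to Topkis [18], and our inequality resembles the submodularity of the nonlocal perimeter in [2]. The quadratic barrier is Caffarelli's [1], and the Legendre transform is that of Kinderlehrer and Nirenberg [10]. Comparison of time and space derivatives is used for Lipschitz regularity in [3, 8, 16, 19].

Section 2 sets up the model and Section 3 derives the dual problem. Section 4 contains the basic estimates and the lattice argument. Section 5 proves smoothness of the free boundaries and necessity of (S). Section 6 returns to the agent's problem.

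## 2. Model

There is a bank account with rate $r>0$ and a stock with drift $\mu\neq r$ and volatility $\sigma>0$, driven by a Brownian motion $B$. Put $\theta=(\mu-r)/\sigma$ and $\Upsilon_t=e^{-(r+\theta^2/2)t-\theta B_t}$. We write $\mathbb E^{\mathbb P}$ for the physical expectation and $\mathbb E$ for the risk-neutral one.

Job $i$ gives leisure $L_i$ and retirement gives $\bar L$, where $0<L_0<L_1<\bar L$. The discount rate is $\beta>0$, and the utility is

$$U(c,l)=\frac{c^{1-\gamma_1}l^{\gamma_1-\gamma}}{1-\gamma_1},\qquad \gamma_1=1-\alpha(1-\gamma),\quad 0<\alpha<1,\quad 0<\gamma\ne1 .$$

Let $\Delta=\{(s,t):0\le s\le t\le T\}$ and $\Delta'=\Delta\cap\{t<T\}$. We always write $j=1-i$. The following is assumed throughout.

**Assumption 2.1.** We have $\varepsilon_i,\phi_i\in C^\infty(\Delta)$, $\phi_i>0$, and $K_1:=r+\frac{\beta-r}{\gamma_1}+\frac{\gamma_1-1}{\gamma_1^2}\frac{\theta^2}{2}>0$.

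No order between the wages is imposed. The discounted wage, cost and *net wage* are

$$a_i=e^{-rt}\varepsilon_i,\qquad \psi_i=e^{-rt}\phi_i,\qquad \omega_i=a_i-\partial_t\psi_i .$$

Put $\underline\psi=\min_{i,\Delta}\psi_i>0$. Condition (S) says that, for $i=0,1$,

$$\text{(S1)}\quad \partial_s\omega_i\le0\ \text{ on }\Delta,\qquad\qquad \text{(S2)}\quad \partial_s\psi_i(\cdot,T)\le0\ \text{ on }[0,T].$$

**Remark 2.2.** Suppose that, up to added functions of age, $\varepsilon_i=b_i(t-s)$ and $\phi_i=m_i(t-s)$. Then (S) means $b_i'+rm_i'\ge m_i''$ and $m_i'\ge0$. It holds if wages are nondecreasing in tenure and costs are nondecreasing and concave in tenure. A flat wage with an exponentially decaying exit penalty violates (S1).

A *career* from $(i,s,t)$ is a sequence $\xi$ of stopping times $t\le\tau_1\le\tau_2\le\dots\le T$ of the Brownian increments after $t$, such that the number of switches $N=\#\{n\ge1:\tau_n<T\}$ satisfies $\mathbb EN<\infty$. Put $\tau_0=s$ and $i_n=i+n \bmod 2$. Let $\eta_u$ and $h_u$ be the job and its hiring date at time $u$, after any switches made at $u$. The discounted earnings are

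$$G(\xi)=\int_t^Ta_{\eta_u}(h_u,u)\,du-\sum_{n=1}^N\psi_{i_{n-1}}(\tau_{n-1},\tau_n).$$

Integrating $\partial_t\psi$ over each spell gives

$$G(\xi)+\psi_i(s,t)=\int_t^T\omega_{\eta_u}(h_u,u)\,du+\psi_{\eta_T}(h_T,T)-\sum_{n=1}^N\psi_{i_n}(\tau_n,\tau_n). \tag{2.1}$$

Consumption $c\ge0$ and the stock holding $\pi$ are progressively measurable, with $c+\pi^2$ locally integrable. Wealth starts at $w$, drops by the cost at each switch, and otherwise follows

$$dW_u=\big(rW_u+(\mu-r)\pi_u-c_u+\varepsilon_{\eta_u}(h_u,u)\mathbf 1_{\{u<T\}}\big)du+\sigma\pi_u\,dB_u .$$

A strategy $(c,\pi,\xi)$ is admissible if $W$ is bounded below by a constant and is nonnegative from $T$ on. The borrowing limit is $\iota_i(s,t)=-e^{rt}\sup_\xi\mathbb EG(\xi)$.

**Problem 2.3.** With $l_u=L_{\eta_u}$ before $T$ and $l_u=\bar L$ afterwards, find

$$V_i(s,t,w)=\sup_{(c,\pi,\xi)}\mathbb E^{\mathbb P}\int_t^\infty e^{-\beta(u-t)}U(c_u,l_u)\,du$$

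and, for $(s,t)\in\Delta'$, the *switching set*

$$\mathcal S_i(s,t)=\{w>\iota_i(s,t):V_i(s,t,w)=V_j(t,t,w-\phi_i(s,t))\}.$$

## 3. Derivation of the Switching Problem with Tenure

Discounted wealth, plus accumulated discounted consumption, minus accumulated discounted earnings, is a risk-neutral local martingale that is bounded below. Every admissible strategy therefore satisfies

$$\int_t^\infty e^{-ru}\,\mathbb Ec_u\,du\le e^{-rt}w+\mathbb EG(\xi). \tag{3.1}$$

For $y>0$ let $Y_u=ye^{\beta(u-t)}\Upsilon_u/\Upsilon_t$. The maximum of $U(c,l_u)-cY_u$ is attained at $c_u^*=l_u^{(\gamma_1-\gamma)/\gamma_1}Y_u^{-1/\gamma_1}$ and equals $\frac{\gamma_1}{1-\gamma_1}c_u^*Y_u$. By (3.1), the expected utility is at most $J^\xi(y)+yw$, where

$$J^\xi(y)=\frac{\gamma_1}{1-\gamma_1}C^\xi y^{1-1/\gamma_1}+e^{rt}y\,\mathbb EG(\xi),\qquad C^\xi=y^{1/\gamma_1}\int_t^\infty e^{-r(u-t)}\mathbb Ec_u^*\,du. \tag{3.2}$$

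The number $C^\xi$ does not depend on $y$. It lies between two positive constants, because $e^{-r(u-t)}\mathbb E(Y_u/y)^{-1/\gamma_1}=e^{-K_1(u-t)}$.

Put $\nu=\beta-r+\theta^2/2$ and $X_u=\sqrt2(\ln Y_u-\nu u)/|\theta|$. Under the risk-neutral measure, $X$ is a Brownian motion with generator $\partial_{xx}$. Define

$$F(t,x)=\kappa e^{-(K_1+\lambda^2)t-\lambda x},\qquad \lambda=\frac{|\theta|}{\sqrt2\gamma_1},\qquad \kappa=\frac{\gamma_1}{1-\gamma_1}\Big(L_1^{\frac{\gamma_1-\gamma}{\gamma_1}}-L_0^{\frac{\gamma_1-\gamma}{\gamma_1}}\Big)>0 .$$

Then $F(u,X_u)=\kappa e^{-ru}Y_u^{-1/\gamma_1}$. With $x=X_t$, the dual value is

$$J_i(s,t,y):=\sup_\xi J^\xi(y)=A(t)y^{1-1/\gamma_1}+e^{rt}yP_i(s,t,x),$$

where $A$ is smooth and independent of $i$ and $s$, and

$$P_i(s,t,x)=\sup_\xi\mathbb E\Big[G(\xi)+\int_t^T\eta_uF(u,X_u)\,du\Big]. \tag{3.3}$$

The value of a new hire and the advantage of staying are

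$$p_i(t,x)=P_i(t,t,x),\qquad v_i(s,t,x)=P_i(s,t,x)+\psi_i(s,t)-p_j(t,x).$$

Problem (3.3) is also the finite-horizon version of Dixit's entry and exit problem [4], with discounted revenue $F$ and with costs that depend on the time since the last entry or exit. The results of Sections 4 and 5 apply to it unchanged.

## 4. Obstacle Problems Indexed by the Hiring Date

Let $\mathcal H=-\partial_t-\partial_{xx}$ and $Q_\rho(t,x)=[t,t+\rho^2)\times(x-\rho,x+\rho)$. Interior estimates for $\mathcal H$ use only later times, so they hold uniformly up to the edge $t=s$. Derivatives are understood weakly unless they are known to be classical.

The letter $M=M(x)$ denotes a function $Ce^{C|x|}$ with $C\ge1$. Both $C$ and $M$ may change from line to line, and may depend on the data and on the order of differentiation. A quantity bounded in absolute value by some $M$ is called *tempered*. Products of tempered quantities are tempered, and so are $\sup_{|x'-x|\le1}M(x')$ and $\mathbb E\sup_{u\le T}M(X_u)$.

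### 4.1. Dynamic programming and basic estimates

Condition (S) is not used in this subsection.

**Lemma 4.1.**

(a) The functions $P_i,\partial_tP_i,\partial_xP_i,\partial_{xx}P_i$ are tempered, and the bounds for $P_i$ and $\partial_xP_i$ do not depend on the costs. Also $|\partial_sP_i|\le C$, $0\le v_i\le C$, and $P_i+Cs^2$ is convex in $(s,x)$.

(b) We have

$$P_i(s,t,x)=\sup_{t\le\tau\le T}\mathbb E\Big[\int_t^\tau\big(a_i(s,u)+iF(u,X_u)\big)du+\big(p_j(\tau,X_\tau)-\psi_i(s,\tau)\big)\mathbf 1_{\{\tau<T\}}\Big]. \tag{4.1}$$

The time $\tau^*=T\wedge\inf\{u\ge t:v_i(s,u,X_u)=0\}$ is optimal. Repeating this rule after every switch gives an optimal career $\xi^*$.

(c) For each $s$ we have $\mathcal HP_i\ge a_i+iF$, with equality where $v_i>0$. Moreover $\mathcal Hp_i\ge iF-C_0$, where $C_0$ depends only on $T$ and on bounds for $a_i,\partial_sa_i,\partial_s\psi_i$.

*Proof.* As in [5], let $P_i^{(n)}$ be the supremum over careers with $N\le n$. Only the first spell involves $s$. The payoff of a fixed career is therefore a function of $s$ with uniformly bounded first and second derivatives, plus a convex function of $x$ with tempered derivative. Comparison with never switching gives $|P_i^{(n)}|\le M(T-t)$, and shows that only careers with $\mathbb EN\le M$ matter.

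Substitute $u=t+(T-t)\varrho$ and $X_u=x+\sqrt{T-t}\,\widetilde X_\varrho$, with $\varrho\in[0,1]$. This identifies the careers for different $t$. The $t$-derivative of the rescaled payoff is bounded by $M+C\,\mathbb EN$, because the factor $T-t$ in $du$ absorbs the derivative of $\sqrt{T-t}$. Hence the first-order bounds and the convexity in (a) hold for $P_i^{(n)}$, uniformly in $n$. Truncating careers shows that $P_i^{(n)}\uparrow P_i$, so they hold for $P_i$.

We use the following standard fact [13, Section 2.2]. In a finite-horizon stopping problem for $X$ with tempered upper semicontinuous reward and continuous value, the value plus the accrued running reward is a supermartingale. It is a martingale until the value first equals the reward, and that time is optimal.

By induction and the strong Markov property, $P_i^{(n+1)}$ is given by (4.1) with $p_j^{(n)}$ in place of $p_j$. Monotone convergence yields (4.1), hence $v_i\ge0$ and the optimality of $\tau^*$. Iterating (4.1) $n$ times along $\xi^*$ gives $\underline\psi\,\mathbb E(N\wedge n)\le M$. Letting $n\to\infty$ in the iterated identity proves that $\xi^*$ is an optimal career.

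The supermartingale and martingale properties give the first assertion of (c) in distributions. Together with convexity and the bound on $\partial_tP_i$, it implies $0\le\partial_{xx}P_i\le M$. By continuity this holds for every $(s,t)$, and $\partial_xP_i$ is continuous.

The supermartingale inequality for $P_i(t,\cdot,\cdot)$, combined with $P_i(t,u,\cdot)\ge p_i(u,\cdot)-(u-t)\sup|\partial_sP_i|$, gives the second assertion of (c). Finally,

$$v_i(s,t,x)+v_j(t,t,x)=P_i(s,t,x)-p_i(t,x)+\psi_i(s,t)+\psi_j(t,t)\le C.\qquad\square$$

**Lemma 4.2.** Let $b\ge0$ and $\Psi\in W^{1,2}_\infty(Q_\rho(t_0,x_0))$. If $\Psi\le b$, and $\mathcal H\Psi\le-3b\rho^{-2}$ a.e. on $\{\Psi>0\}$, then $\Psi(t_0,x_0)\le0$.

*Proof.* The function $\Psi-b\rho^{-2}(t-t_0+(x-x_0)^2)$ is a subsolution where it is positive. It is nonpositive on the top and the sides of the cylinder. Apply the maximum principle. $\square$

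### 4.2. Monotonicity under the seniority condition

For $t>0$ define the *marginal value of seniority* of a new hire,

$$g_i(t,x)=\lim_{\delta\downarrow0}\frac{P_i(t-\delta,t,x)-P_i(t,t,x)}{\delta}.$$

The limit exists and is bounded by Lemma 4.1(a).

**Lemma 4.3.** Assume (S).

(a) The function $v_i$ is nonincreasing in $s$, and $v_0(s,t,x)+v_1(s',t,x)\ge2\underline\psi$ for all $s,s'\le t$.

(b) The function $(-1)^iv_i$ is nondecreasing in $x$.

(c) The function $(-1)^ig_i$ is nondecreasing in $x$.

*Proof.* (a) The right side of (2.1) is nonincreasing in $s$, so $P_i+\psi_i$ is too. The sum in (a) is therefore at least its value at $s=s'=t$, which is $\psi_0(t,t)+\psi_1(t,t)$.

(b) Let $x<x'$. On one Brownian path, take the optimal careers $\xi$ from $(0,s,t)$ at $x$ and $\xi'$ from $(1,s',t)$ at $x'$. By (a), neither makes two switches at the same time. The job processes

$$\underline\eta=\eta\wedge\eta',\qquad\overline\eta=\eta\vee\eta'$$

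define careers $\underline\xi$ from $(0,s,t)$ and $\overline\xi$ from $(1,s',t)$. We claim that, pathwise,

$$G(\underline\xi)+G(\overline\xi)\ge G(\xi)+G(\xi'). \tag{4.2}$$

We compare the terms in (2.1). At each date, the new pair makes no more switches into a given job than the old pair. Thus the total of the subtracted sums does not increase. For the remaining terms fix $u\in[t,T]$.

- Suppose $\eta_u\ne\eta'_u$. Then $\overline\xi$ has held job 1 at least as long as the old career that is in job 1. Likewise $\underline\xi$ has held job 0 at least as long as the other old career.
- Suppose $\eta_u=\eta'_u=1$. Then both new careers are in job 1, with hiring dates $\overline h_u\le h_u\wedge h'_u$ and $\underline h_u\le h_u\vee h'_u$.
- Suppose $\eta_u=\eta'_u=0$. Then both are in job 0, with $\underline h_u\le h_u\wedge h'_u$ and $\overline h_u\le h_u\vee h'_u$.

In each case the new careers can be matched with the old ones so that the jobs agree and the hiring dates do not increase. Now (S1) compares the integrals and (S2) compares the terminal terms. This proves (4.2).

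Since $\overline\eta-\eta=\eta'-\underline\eta\ge0$ and $F$ decreases in $x$,

$$\overline\eta_uF(u,X_u^x)+\underline\eta_uF(u,X_u^{x'})\ge\eta_uF(u,X_u^x)+\eta'_uF(u,X_u^{x'}).$$

Use $\overline\xi$ at $x$ and $\underline\xi$ at $x'$ to get

$$P_1(s',t,x)+P_0(s,t,x')\ge P_0(s,t,x)+P_1(s',t,x').$$

Taking $s'=t$ or $s=t$ gives (b).

(c) At every $s\in(0,t)$ where $P_i(\cdot,t,x)$ is differentiable, freezing the optimal time in (4.1) gives

$$\partial_s(P_i+\psi_i)=\mathbb E\Big[\int_t^{\tau^*}\partial_s\omega_i(s,u)\,du+\partial_s\psi_i(s,T)\mathbf 1_{\{\tau^*=T\}}\Big].$$

By (S) the bracket is nonincreasing in $\tau^*$. By (b), $(-1)^i\tau^*$ is pathwise nondecreasing in $x$. Average over $s\in(t-\delta,t)$ and let $\delta\downarrow0$. $\square$

## 5. Free Boundary Analysis

Condition (S) is assumed in Sections 5.1–5.3.

### 5.1. The free boundaries and the equation near them

For $(s,t)\in\Delta'$ put

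$$\chi_0(s,t)=\sup\{x:v_0(s,t,x)=0\},\qquad\chi_1(s,t)=\inf\{x:v_1(s,t,x)=0\},$$

with $\inf\emptyset=+\infty$.

**Lemma 5.1.** We have $\{v_0=0\}=\{x\le\chi_0\}$ and $\{v_1=0\}=\{x\ge\chi_1\}$. For $s,s'\le t<T$,

$$-\infty<\chi_0(s,t)\le\chi_1(s',t)\le+\infty,$$

and the middle inequality is strict unless both sides are infinite. Moreover, $\chi_0$ is nondecreasing and $\chi_1$ is nonincreasing in $s$. Thus, at a given age, the waiting regions grow with tenure.

*Proof.* Everything except $\chi_0>-\infty$ follows from Lemma 4.3. By Lemma 4.1 we have $v_0\le C$, and $\mathcal Hv_0\le C-F$ where $v_0>0$. Since $F\to\infty$ as $x\to-\infty$, Lemma 4.2 with $\rho^2=T-t$ gives $v_0(s,t,x)=0$ for very negative $x$. $\square$

**Lemma 5.2.** Suppose $v_i(s_0,t_0,x_0)=0$. There is $\rho=1/M(x_0)$ such that $t_0+3\rho<T$ and the following hold on $R=\{(t,x):t>0,\ |t-t_0|<\rho,\ |x-x_0|<\rho\}$.

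(a) For each $s$, we have $\mathcal Hv_i\ge f_i$ a.e. in $R\cap\{t>s\}$, with equality where $v_i>0$. Here

$$f_i(s,t,x)=\omega_i(s,t)-a_j(t,t)+(i-j)F(t,x)-g_j(t,x),\qquad(-1)^i\partial_xf_i\ge1/M. \tag{5.1}$$

(b) Let $k\ge1$, and suppose that $\partial_s^mP_j$ is tempered on $\{v_j>0\}$ for $m\le k$. Then every derivative of $f_i$ or $p_j$ involving at most $k-1$ differentiations in $t$ is tempered on $R$.

*Proof.* We have $v_i(s_0,T,x_0)\ge\underline\psi$ and $v_j(t_0,t_0,x_0)\ge2\underline\psi$. The Lipschitz bounds give $\rho=1/M$ such that $t_0+3\rho<T$, and such that $v_j(s,t,x)>0$ whenever $|s-t_0|,|t-t_0|,|x-x_0|<3\rho$.

On this set $\mathcal HP_j=a_j+jF$, and $\mathcal H\partial_s^mP_j=\partial_s^ma_j$ for $m\ge1$. Under the hypothesis of (b), interior estimates show that $\partial_s^m\partial_t^n\partial_x^qP_j$ is tempered for $m\le k$ and all $n,q$. This holds on the convex set obtained by replacing $3\rho$ by $2\rho$, uniformly up to $s=t$.

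For $k=1$, it follows that the quotients defining $g_j$ have tempered $x$-derivatives of all orders, and so does their limit. For $k\ge2$, each $\partial_s\partial_x^qP_j$ is of class $C^{k-2,1}$ up to $s=t$ with tempered norm, and we restrict it to $s=t$. The same argument applies to $p_j$. This proves (b).

The hypothesis always holds for $k=1$, so $\partial_tP_j$ is continuous up to $s=t$. Taking left derivatives gives $\partial_tp_j=(\partial_tP_j)(t,t,x)-g_j$ a.e. Hence $\mathcal Hp_j=a_j(t,t)+jF+g_j$ on $R$. Subtract this from $\mathcal H(P_i+\psi_i)\ge\omega_i+iF$, which is an equality where $v_i>0$. Finally, Lemma 4.3(c) gives $(-1)^i\partial_xf_i\ge\lambda F\ge1/M$. $\square$

In Sections 5.2 and 5.3 we write the proofs for $v=v_0$, $f=f_0$ and $\chi=\chi_0$. Each step applies to $i=1$ after the reflection $x\mapsto-x$, and is understood to be carried out for both jobs.

### 5.2. Lipschitz estimate

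**Theorem 5.3 (Lipschitz continuity).** For each $x_0\in\mathbb R$, the truncation of $\chi_i$ to $[x_0-1,x_0+1]$ is Lipschitz on $\Delta'$ with constant $M(x_0)$. In particular, $\chi_i$ is continuous with values in $(-\infty,+\infty]$. Moreover, the second derivatives of $v_i$ in $(s,x)$ are tempered.

*Proof.* Write $d=|s-s_0|+|t-t_0|$. For the first assertion it suffices to find $K=M(x_0)$ such that

$$v(s_0,t_0,x_0)=0\ \text{ and }\ d\le K^{-2}\quad\Longrightarrow\quad v(s,t,x_0-Kd)=0. \tag{5.2}$$

Indeed, (5.2) can then be applied with the two points of $\Delta'$ in either order.

*Step 1: the case $t=t_0$.* Take $\rho$ and $R$ from Lemma 5.2. Let $M_1=M(x_0)$ bound $1/\rho$ and, on $R$, the Lipschitz constant of $v$, $|\partial_sf|$ and $1/\partial_xf$. Put $K=13M_1^4$, and on $Q_{\rho/2}(0,0)$ define

$$\Psi(u,z)=v(s,t+u,x_0-Kd+z)-v(s_0,t_0+u,x_0+z).$$

For $d\le K^{-2}$ and $u>0$, both time-space arguments lie in $R$. Since $v$ is nondecreasing in $x$, we have $\Psi\le M_1d$. Where $\Psi>0$ its first term is positive, so Lemma 5.2(a) gives

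$$\mathcal H\Psi\le(M_1-K/M_1)d\le-12M_1d\rho^{-2}.$$

Lemma 4.2 yields $\Psi(0,0)\le0$, which is (5.2).

*Step 2: second derivatives in $s$.* If $v(s,t,x)=0$, then

$$v(s',t,x)\le M|s-s'|^2\qquad\text{for all }s'\le t. \tag{5.3}$$

For $|s-s'|\le K^{-2}$, this follows from Step 1, the bound on $\partial_{xx}v$, and the fact that $\partial_xv=0$ at zeros of $v$. Otherwise it follows from $v\le C$.

Let $D=v(s+\delta,\cdot)+v(s-\delta,\cdot)-2v(s,\cdot)$. Where all three functions are positive, $|\mathcal HD|\le C\delta^2$, because $p_1$ cancels. Where one of them vanishes, $|D|\le M\delta^2$ by (5.3). At $t=T$ we have $|D|\le C\delta^2$. Stop $X$ when one of the three vanishes, or at $T$. Itô's formula gives

$$|D(t,x)|\le\delta^2\big(C+\mathbb E\sup_uM(X_u)\big).$$

Thus $\partial_{ss}P_i$ is tempered for both jobs. The convexity in Lemma 4.1(a) then bounds $\partial_{sx}P_i$.

*Step 3: general $t$.* Lemma 5.2(b) now applies with $k=2$, so $\partial_tf$ is tempered on $R$. Enlarge $M_1$ to bound it. Step 1 then applies for arbitrary $t$. $\square$

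### 5.3. Smoothness

A *collar* is a set of the form

$$\{(s,t,x):0<s<t<T,\ \chi(s,t)\in\mathbb R,\ 0<x-\chi(s,t)<1/M(\chi(s,t))\}.$$

Collars may shrink from one step to the next. For a base time $t_0$, write $Q_\rho^+=[t_0,t_0+\rho^2)\times(0,\rho)$.

**Lemma 5.4.** In some collar, $\partial_{xx}v\ge1/M$. Moreover $\partial_{xx}v$ is Hölder continuous in $(t,x)$ up to the free boundary, with a fixed exponent and tempered local norm.

*Proof.* Fix $(s,t_0)$ with $\chi(s,t_0)$ finite, and put $\Psi(t,z)=\partial_xv(s,t,\chi(s,t)+z)$. By Lemma 5.2 and Theorem 5.3, on $Q_\rho^+$ with $\rho=1/M$ we have

$$\mathcal H\Psi+\partial_t\chi\,\partial_z\Psi=\partial_xf\in[1/M,M],\qquad\Psi\ge0,\qquad\Psi(t,0)=0 .$$

Both $\partial_t\chi$ and $\partial_z\Psi$ are tempered, so $\mathcal H\Psi$ is tempered. Odd reflection, the interior $W^{1,2}_4$ estimate and Sobolev embedding give the Hölder bound for $\partial_z\Psi$ on $Q^+_{\rho/2}$.

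For a suitable $\delta=1/M$, the function $\delta z(\rho-z)(t_0+\rho^2-t)$ is a subsolution of the displayed equation. It vanishes on the top and the sides of $Q_\rho^+$. Hence $\partial_z\Psi(t_0,0)\ge\delta\rho^3$. The Hölder bound extends this inequality, with half the constant, to a collar. $\square$

In a collar we may therefore use the Legendre transform $z=\partial_xv$, $\hat v(s,t,z)=xz-v$. Denoting its derivatives by subscripts, we have $\hat v_z=x$, $\hat v_s=-\partial_sv$, $\hat v_t=-\partial_tv$ and $\hat v_{zz}=1/\partial_{xx}v$. For $0<z<1/M$,

$$\hat v_t-\frac1{\hat v_{zz}}=f(s,t,\hat v_z),\qquad\hat v(s,t,0)=0,\qquad\hat v_z(s,t,0)=\chi(s,t). \tag{5.4}$$

The linearized operator is $\mathcal A=\partial_t+\hat v_{zz}^{-2}\partial_{zz}-(\partial_xf)\partial_z$. For $1<p<\infty$, small $\rho=1/M$, and $\Psi\in W^{1,2}_p(Q_\rho^+)$ vanishing at $z=0$, we have

$$\|\Psi\|_{W^{1,2}_p(Q^+_{\rho/2})}\le M\big(\|\Psi\|_{L^p(Q_\rho^+)}+\|\mathcal A\Psi\|_{L^p(Q_\rho^+)}\big). \tag{5.5}$$

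This is the local $L^p$ estimate for operators with continuous leading coefficient [11, Chapter VII], and we only need to check that its constant is tempered. Near a given point, rescale $z$ so that the leading coefficient equals one there. Then dilate a cylinder whose radius is a sufficiently negative power of $M$ to unit size. By Lemma 5.4, the rescaled leading coefficient lies in $[1/2,2]$, and its Hölder seminorm and the drift are at most one. The rescaled estimate has a constant depending only on $p$. Undoing the scaling and covering $Q^+_{\rho/2}$ costs a power of $M$.

**Theorem 5.5 (Smoothness).** Under (S), each $\chi_i$ is $C^\infty$ on the relatively open set $\{\chi_i<\infty\}\subset\Delta'$, up to the edges $s=0$ and $s=t$. On this set, for all $m,n\ge0$,

$$|\partial_s^m\partial_t^n\chi_i|\le C_{m,n}e^{C_{m,n}|\chi_i|}.$$

*Proof.* We prove the following by induction on $k\ge2$.

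$(H_k)$ For both jobs, $\partial_s^mv_i$ is tempered on $\{v_i>0\}$ for $m\le k$, and all $(s,x)$-derivatives of $v_i$ of order at most $k$ are tempered in a collar.

Theorem 5.3 gives $(H_2)$. Assume $(H_k)$. Apply Lemma 5.2(b), using $(H_k)$ for the *other* job. It shows that all derivatives of $f$ with at most $k-1$ differentiations in $t$ are tempered near the boundary. Also $\hat v_s=-(\partial_sv)(s,t,\hat v_z)$, and $\hat v_z$ is the inverse function of $\partial_xv$. Thus $(H_k)$ and Lemma 5.4 give

$$|\partial_s^m\hat v|\le M\qquad(m\le k). \tag{5.6}$$

*Step 1: tangential derivatives.* Let $\Psi=\partial_s^m\partial_t^n\hat v$ with $m\le k$ and $n\le k-1$. We claim that, for every $p\in(1,\infty)$, the $W^{1,2}_p$ norm of $\Psi$ on half-cylinders of radius $1/M$ is tempered, uniformly for almost every $s$. We use induction on $m+n$, the case $m+n=0$ being clear.

Differentiating (5.4) gives $\mathcal A\Psi=E$, with $\Psi=0$ at $z=0$. Here $E$ is a polynomial in $1/\hat v_{zz}$, in the tempered derivatives of $f$, and in

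$$\partial_s^{m'}\partial_t^{n'}\hat v_z,\qquad\partial_s^{m'}\partial_t^{n'}\hat v_{zz}\qquad(m'\le m,\ n'\le n,\ m'+n'<m+n).$$

By Hölder's inequality, $E$ has tempered $L^p$ norms. So does $\Psi$. For $n=0$ this is (5.6), and for $n\ge1$ the function $\Psi$ is the time derivative of a function already bounded in $W^{1,2}_p$. Now (5.5) proves the claim.

The last differentiation is justified by a difference quotient, taken in $t$ if $n\ge1$. The quotient solves an equation of the same form with the same bounds.

*Step 2: normal derivatives.* We claim that, for $0<z<1/M$,

$$|\partial_s^m\partial_t^n\partial_z^q\hat v|\le M\qquad(m\le k,\ 2n+q\le2k-1). \tag{5.7}$$

For $q\le1$ this follows from Step 1 and Sobolev embedding. For $q\ge2$ it follows by induction on $q$, on applying $\partial_s^m\partial_t^n\partial_z^{q-2}$ to $\hat v_{zz}=(\hat v_t-f(s,t,\hat v_z))^{-1}$.

Since $2k-1\ge k+1$, all $(s,z)$-derivatives of $\hat v_z$ up to order $k$ are tempered. Letting $z\downarrow0$, and separately inverting $z\mapsto\hat v_z$, we obtain

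$$|\partial_s^m\chi|\le M\quad(m\le k),\qquad|\partial_s^m\partial_x^{q+1}v|\le M\ \text{ in a collar}\quad(m+q\le k). \tag{5.8}$$

To prove $(H_{k+1})$, it remains to bound $\partial_s^{k+1}v$ on all of $\{v>0\}$.

*Step 3: boundary values of $\Theta=\partial_s^kv$.* Both $v$ and $\partial_xv$ vanish at $x=\chi$, so $\partial_sv=\int_\chi^x\partial_{sx}v\,dx'$. Differentiating $k-1$ more times gives

$$\Theta(s,t,x)=\int_{\chi(s,t)}^x\partial_s^k\partial_xv\,dx'+\Pi(s,t).$$

Here $\Pi$ is a polynomial in $\partial_s\chi,\dots,\partial_s^{k-1}\chi$ and in the boundary values of the $(s,x)$-derivatives of $\partial_xv$ of order at most $k-1$. By (5.8), each of these factors has one more tempered derivative in $s$. Hence, a.e. in a collar,

$$|\Theta-\Pi|\le M\cdot(x-\chi),\qquad|\partial_s\Pi|\le M. \tag{5.9}$$

*Step 4: the global estimate.* For almost every $s$, the function $\Theta(s,\cdot,\cdot)$ is a smooth tempered solution of $\mathcal H\Theta=\partial_s^k\omega_0$ in $\{v>0\}$, and it attains the terminal value $\partial_s^k\psi_0(s,T)$ continuously. This follows from $(H_k)$ and local estimates for the $k$-th difference quotients in $s$. The estimates extend to $t=T$ because, locally in $x$, we have $v>0$ near $T$ for all $s$.

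Take two such values $s,s'$, for which (5.9) also holds a.e. in $(t,x)$. For $t>s\vee s'$ put

$$\delta=|s-s'|,\qquad D=\Theta(s,\cdot,\cdot)-\Theta(s',\cdot,\cdot),\qquad\bar\chi(t)=\chi(s,t)\vee\chi(s',t).$$

We claim that $|D|\le M\delta$ on the strip $\bar\chi(t)<x\le\bar\chi(t)+\delta$. Let $M_2$ be a sufficiently large function of the form $Ce^{C|x|}$. If $\delta\le1/M_2(x)$, then Theorem 5.3 shows that $\chi(\cdot,t)$ is finite and varies by at most $M\delta$ between $s$ and $s'$. Both points then lie in the collar, and (5.9) gives the claim. If $\delta>1/M_2(x)$, then $|D|\le M\le MM_2\delta$. Continuity of $D$ removes the exceptional null set.

Start $X$ at $x>\bar\chi(t)$. Let $\tau$ be the first time $u\ge t$ with $X_u\le\bar\chi(u)+\delta$, capped at $T$. Since $\bar\chi$ is continuous in the extended real line, $(\tau,X_\tau)$ lies in the strip when $\tau<T$. Also $|\mathcal HD|\le C\delta$ and $|D(T,\cdot)|\le C\delta$. Itô's formula gives

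$$|D(t,x)|\le C\delta+\mathbb E|D(\tau,X_\tau)|\le\delta\big(C+\mathbb E\sup_uM(X_u)\big).$$

Thus $\partial_s\Theta$ is tempered on $\{v>0\}$, and $(H_{k+1})$ follows.

Now (5.7) holds for every $k$. Taking $q=1$ and letting $z\downarrow0$ gives the stated bounds for $0<s<t<T$. They are locally uniform up to the edges, so $\chi$ is smooth there too. $\square$

### 5.4. Necessity of the seniority condition

An *age supplement* adds a nonnegative smooth function of $t$ alone to each of $\varepsilon_0,\varepsilon_1,\phi_0,\phi_1$.

**Theorem 5.6.** Suppose that (S) fails for job $i$. Then there are an age supplement and a date $s_1\in(0,T)$ for which $\{x:v_j(0,s_1,x)=0\}$ is disconnected. If (S1) fails for job $i$, then for every $q$ the supplement can be chosen so that this set has at least $q$ components.

*Proof.* First add $1$ to $\psi_j$; this will keep the final supplement nonnegative. If (S1) holds for job $i$, set $q=2$.

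Consider an agent of age $s_1$ who was hired in job $j$ at time $0$. Given $s_1<s_2<u\le T$, let $\xi(k,u)$ be the deterministic career that enters job $i$ at $s_k$, returns to job $j$ at $u$, and makes no other switch. For $u=T$ there is no return. By (2.1), the difference $\Gamma(u)=G(\xi(2,u))-G(\xi(1,u))$ equals

$$\text{const}+\int_{s_2}^u\big(\omega_i(s_2,t)-\omega_i(s_1,t)\big)dt+\big(\psi_i(s_2,T)-\psi_i(s_1,T)\big)\mathbf 1_{\{u=T\}}.$$

Put $Z_u=F(u,X_u)/F(s_1,x)$, which does not depend on $x$, and $\Lambda(\xi)=\int_{s_1}^T\eta_uZ_u\,du$. The pathwise payoff of $\xi$ is $G(\xi)+F(s_1,x)\Lambda(\xi)$. Note that $\mathbb EZ_u=e^{-K_1(u-s_1)}$.

*Step 1: dates.* We choose $0<s_1<s_2<u_1<u_2\le T$ such that

$$\int_{s_1}^{u_1}e^{-K_1t}dt=\int_{s_2}^{u_2}e^{-K_1t}dt,\qquad\Gamma(u_1)<\Gamma(u_2). \tag{5.10}$$

If (S1) fails, take an interior point $(s_1,u_1)$ of $\Delta$ where $\partial_s\omega_i>0$. Take $s_2$ close to $s_1$, and let the equality determine $u_2<T$.

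Otherwise take $s_1\in(0,T)$ with $\partial_s\psi_i(s_1,T)>0$ and $s_2$ close to $s_1$. Put $u_2=T$, and let the equality determine $u_1$. Then $T-u_1=O(s_2-s_1)$, so

$$\Gamma(T)-\Gamma(u_1)=(s_2-s_1)\big(\partial_s\psi_i(s_1,T)+o(1)\big)>0 .$$

Let $m_*=2q-1$. Put $k_m=1$ for odd $m$ and $k_m=2$ for even $m$. By (5.10), the careers $\xi(1,u_1)$ and $\xi(2,u_2)$ have the same value of $\mathbb E\Lambda$. Also $\mathbb E\Lambda(\xi(k,u))$ is continuous and strictly monotone in $u$. We can therefore choose distinct dates $t_m$ near $u_{k_m}$, with $t_2=T$ in the second case, such that $\xi_m=\xi(k_m,t_m)$ and $\Lambda_m=\mathbb E\Lambda(\xi_m)$ satisfy

$$0=:\Lambda_0<\Lambda_1<\dots<\Lambda_{m_*}.$$

If the dates are close enough to $u_1$ and $u_2$, there is $\Gamma_*$ with $\Gamma(t_m)<\Gamma_*$ for odd $m$ and $\Gamma(t_m)>\Gamma_*$ for even $m$.

Let $\mathcal T=\{t_1,\dots,t_{m_*}\}\cup\{T\}$. Let $\mathcal C_1=\{\xi(1,u):u\in\mathcal T\}$. Let $\mathcal C_2$ consist of the careers $\xi(2,u)$ with $u\in\mathcal T$, together with the career $\xi_\emptyset$ that never switches.

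*Step 2: wages.* Add a smooth function $b(t)$ to $a_i$. Its sign is immaterial, because adding the same constant to $a_0$ and $a_1$ does not change $v_j$. We prescribe $\int_{s_1}^{s_2}b=\Gamma_*$. Then $\xi_m$ earns strictly more than the other career with return date $t_m$, by a fixed margin.

The integrals $\int_{s_2}^ub$ for $u\in\mathcal T$ are still free. Given a small $\delta>0$, choose them so that

$$G(\xi_m)=G_*-\delta^{2(m_*-m)+2},\qquad G_*=G(\xi_\emptyset)+1,$$

and so that every other career in $\mathcal C_1\cup\mathcal C_2$ earns at most $G_*-c_0$. Here $c_0\in(0,1]$ does not depend on $\delta$.

Define $x_1>\dots>x_{m_*}$ by $F(s_1,x_m)=z_m:=\delta^{2(m_*-m)+1}$. The expected payoff of $\xi_m$ at $x_m$ is $G_*+z_m(\Lambda_m-\delta)$. Put

$$\overline V_k(s_1,x)=\mathbb E\max_{\xi\in\mathcal C_k}\{G(\xi)+F(s_1,x)\Lambda(\xi)\}.$$

Let $k\ne k_m$. Those of $\xi_1,\dots,\xi_m$ that lie in $\mathcal C_k$ share an entry date. Their job processes are therefore ordered, and $\xi_{m-1}$ has the largest $\Lambda$ on every path. All other members of $\mathcal C_k$ earn at most $G_*-c_0z_m/\delta$. Consequently

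$$\overline V_k(s_1,x_m)\le G_*+z_m\Big\{\Lambda_{m-1}+\mathbb E\Big(\int_{s_1}^TZ_u\,du-\frac{c_0}\delta\Big)^+\Big\}.$$

We fix $\delta$ so small that

$$G(\xi_m)+z_m\Lambda_m>\overline V_{3-k_m}(s_1,x_m)\qquad(1\le m\le m_*). \tag{5.11}$$

*Step 3: costs.* On $[s_1,T]$, add $nd_j$ to $\psi_j$ and $nd_i$ to $\psi_i$, where

$$d_j(t)=(t-s_1)(t-s_2)^2,\qquad d_i(t)=\prod_{t_m<T}(t-t_m)^2 .$$

The total additions $1+nd_j$ and $nd_i$ extend to nonnegative smooth functions on $[0,T]$. A superscript $n$ refers to the new model, while $\psi_j$ still denotes the cost before this addition.

For $t\in[s_1,s_2)$, define $\overline V_2(t,x)$ as above, with payoffs counted from time $t$. This function is continuous. We claim that

$$\limsup_np_i^n(s_1,x)-\psi_j(0,s_1)\le\overline V_1(s_1,x),\qquad\limsup_nP_j^n(0,t,x)\le\overline V_2(t,x). \tag{5.12}$$

To see this, bound each value by the expectation of the pathwise supremum over all finite sequences of switching dates. On a fixed path, nearly maximizing sequences have boundedly many switches. Along a subsequence their dates converge, to zeros of $d_j$ for exits from job $j$ and to zeros of $d_i$ for exits from job $i$. These zeros are less than $T$, so the payoff without the added terms converges. The limiting career belongs to the relevant class $\mathcal C_k$. Dominated convergence gives (5.12).

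For even $m$, the career $\xi_m$ pays none of the added terms. Thus (5.11) and (5.12) give $v_j^n(0,s_1,x_m)>0$ for large $n$.

*Step 4: immediate switching for odd $m$.* Put $D^n=v_j^n(0,\cdot,\cdot)-nd_j=P_j^n+\psi_j-p_i^n$. Let $\underline V(t,x)$ be the expected payoff, without the added terms, of entering job $i$ at $t$ and returning at $t_m$. It is continuous, and $p_i^n-\psi_j\ge\underline V$. By (5.11) there are $c_1>0$ and $\rho\in(0,s_2-s_1)$ such that

$$\overline V_2-\underline V\le-2c_1\quad\text{on }[s_1,s_1+\rho]\times[x_m-\rho,x_m+\rho].$$

On this rectangle, Lemma 4.1(a),(c) gives $C_1$ independent of $n$ such that $D^n\le C_1$, and $\mathcal HD^n\le C_1$ where $v_j^n>0$. Define

$$A_1=\frac{C_1+c_1}{\rho^2},\quad A_2=2A_1+C_1,\quad\rho'=\rho\wedge\frac{c_1}{A_2},\quad\Phi=A_1(x-x_m)^2-A_2(t-s_1).$$

Then $\mathcal H\Phi=C_1$. Restrict the rectangle to $t\le s_1+\rho'$, and take $n$ large.

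- On its sides, $\Phi\ge C_1\ge D^n$.
- On its top, $\Phi\ge-c_1\ge D^n$. This follows from (5.12) and the uniform Lipschitz bound for $P^n_j$ in $x$.
- Where $v_j^n=0$, we have $D^n=-nd_j\le-A_2(t-s_1)\le\Phi$.

The maximum principle gives $D^n\le\Phi$. Hence $v_j^n(0,s_1,x_m)=D^n(s_1,x_m)\le0$.

For large $n$, the zero set of $v_j^n(0,s_1,\cdot)$ therefore contains $x_1,x_3,\dots,x_{2q-1}$ and omits $x_2,x_4,\dots,x_{2q-2}$. $\square$

**Remark 5.7.** The supplement may violate the wage order $\varepsilon_0>\varepsilon_1$ of [8]. This order can be kept if $r+(\beta-r)/\gamma_1>0$ and $|\theta|$ may be taken small. Perform Steps 1 and 2 with $\theta=0$, regarding $z=F(s_1,x)$ as the state, so that $Z=Z^0$ is deterministic. Add $z_*Z^0$ to $a_0$, with $z_*$ so large that $a_0>a_1$, and replace $z_m$ by $z_*+z_m$. All payoffs increase by the same constant. The finitely many strict inequalities (5.11) persist for small $\theta\ne0$, and Steps 3 and 4 then apply.

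## 6. Optimal Strategies

We now translate the results into statements about wealth. The first theorem does not require (S).

**Theorem 6.1.** Let $(s,t)\in\Delta'$. The map $y\mapsto-\partial_yJ_i(s,t,y)$ is a decreasing homeomorphism from $(0,\infty)$ onto $(\iota_i(s,t),\infty)$. If $w=-\partial_yJ_i(s,t,y)$, then

$$V_i(s,t,w)=J_i(s,t,y)+yw .$$

An optimal strategy consists of the career $\xi^*$ of Lemma 4.1, the consumption $c^*$ of Section 3, and the portfolio that finances them. Before retirement,

$$W_u^*=-\partial_yJ_{\eta_u}(h_u,u,Y_u),\qquad\pi_u^*=\frac\theta\sigma Y_u\,\partial_{yy}J_{\eta_u}(h_u,u,Y_u).$$

Finally, $w\in\mathcal S_i(s,t)$ if and only if $v_i(s,t,x)=0$ at $x=\sqrt2(\ln y-\nu t)/|\theta|$.

*Proof.* By (3.2) and the positive lower bound on $C^\xi$, the function $J_i$ is strictly convex in $y$. It is $C^1$ in $y$ by Lemma 4.1. Since $J^{\xi^*}$ touches it from below at $y$,

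$$-\partial_yJ_i=C^{\xi^*}y^{-1/\gamma_1}-e^{rt}\mathbb EG(\xi^*). \tag{6.1}$$

Earnings are bounded above, so the right side tends to $\infty$ as $y\downarrow0$. Optimality gives $\mathbb EG(\xi^*)\ge\sup_\xi\mathbb EG(\xi)-Cy^{-1/\gamma_1}$, so it tends to $\iota_i$ as $y\to\infty$.

By (6.1), the pair $(c^*,\xi^*)$ satisfies (3.1) with equality. Let $W^*$ be the conditional market value of future consumption minus future earnings. It is bounded below and is nonnegative from $T$ on. Martingale representation provides a financing portfolio, as in [6, Chapter 3]. This strategy attains the upper bound $J_i+yw$ of Section 3. The Markov property and (6.1) give the formula for $W^*$, and Itô's formula between switches gives $\pi^*$.

For the last assertion, note that

$$V_j(t,t,w-\phi_i)\le J_j(t,t,y)+y(w-\phi_i)=V_i(s,t,w)-e^{rt}y\,v_i .$$

Thus $v_i>0$ excludes $w$ from $\mathcal S_i$. If $v_i=0$, the optimal career switches at once, so $w\in\mathcal S_i$. $\square$

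**Theorem 6.2 (Main theorem).** Let Assumption 2.1 hold.

(a) If (S) holds, there are finite functions $\mathcal W_i\ge\iota_i$ on $\Delta'$ such that

$$\mathcal S_0=\{w>\iota_0:w\ge\mathcal W_0\},\qquad\mathcal S_1=\{w>\iota_1:w\le\mathcal W_1\}.$$

The set $\{\mathcal W_i>\iota_i\}$ is relatively open in $\Delta'$, and $\mathcal W_i$ is $C^\infty$ on it.

(b) If (S) fails, some age supplement makes one of the sets $\mathcal S_i(s,t)$ disconnected. If (S1) fails, the number of its components can be made arbitrarily large.

In particular, (S) holds if and only if, for every age supplement, all switching sets are intervals (possibly empty).

*Proof.* (a) Where $\chi_i=+\infty$, put $\mathcal W_i=\iota_i$. Elsewhere put

$$y_i=\exp\big(\nu t+|\theta|\chi_i/\sqrt2\big),\qquad\mathcal W_i=-\partial_yJ_i(s,t,y_i).$$

Lemma 5.1 and Theorem 6.1 give the form of $\mathcal S_i$, and $\{\mathcal W_i>\iota_i\}=\{\chi_i<\infty\}$. Since $v_i=\partial_xv_i=0$ at $\chi_i$,

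$$\mathcal W_i(s,t)=\phi_i(s,t)-\partial_yJ_j(t,t,y_i(s,t)).$$

Here $y_i$ is smooth by Theorem 5.5. The function $p_j$ is smooth near $(t,\chi_i)$ by Lemma 5.2(b), because $(H_k)$ holds for every $k$. Hence $\mathcal W_i$ is smooth.

(b) This follows from Theorems 5.6 and 6.1. The final assertion holds because age supplements change neither $\partial_s\omega_i$ nor $\partial_s\psi_i$. $\square$
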